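\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\hat{x}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Recovery with Diffusion Priors: \\ A Short Proof for Low-Rank Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion prior can be used to solve a linear inverse problem by alternating denoising steps and gradient steps while the noise level goes to zero. Leong and Traonmilin proved that, for a low-rank Gaussian mixture prior and under a restricted isometry condition, this algorithm recovers the signal from any initialization. Their proof follows the iterates near the frontiers between the subspaces of the mixture. We give an elementary proof, about one page long, that needs no analysis of these frontiers. It shows that the upper limit $L$ of the error is finite and satisfies $L\le\delta\beta L$, where $\delta\beta<1$ is the original hypothesis. The rate then follows from a scalar recursion. The same argument removes the assumptions that the subspaces have equal dimension and that the signal lies in only one of them, and it replaces $\delta\beta$ by $\delta$ in the rate.
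\end{abstract}

\section{Introduction}

We study the recovery of a signal $\xh\in\R^d$ from measurements
\[
y=A\xh,\qquad A\in\R^{m\times d}.
\]
When $m<d$, the measurements alone do not determine $\xh$, and a prior is needed. A diffusion model supplies one through a family of denoisers indexed by a noise level. Kadkhodaie and Simoncelli \cite{KS} showed how to combine such denoisers with the measurements in an iterative algorithm.

Leong and Traonmilin \cite{LT} analyzed a deterministic form of this algorithm by treating the denoisers as approximate projections onto the support $\Sigma$ of the prior. Their main theorem \cite[Theorem 2]{LT} gives global convergence, with a rate, when the prior is a low-rank Gaussian mixture model (LR-GMM). Here $\Sigma$ is a finite union of subspaces. The projection onto $\Sigma$ jumps across the \emph{frontiers}, where two subspaces are equally close, so the denoisers cannot approximate it uniformly. Most of the proof in \cite{LT} is devoted to this obstacle.

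The obstacle disappears if one \emph{passes to the limit before using the contraction property of the projection}. At a cluster point of the iterates, only the nearest subspaces retain any weight. The hypothesis of \cite{LT} applies to each of these subspaces, so it does not matter whether there is one or several.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \cite[Theorem 2]{LT} from the triangle inequality, the formula for a Gaussian density and the Bolzano--Weierstrass theorem. No result of \cite{LT} is assumed.
\item The proof covers subspaces of arbitrary dimensions and every $\xh\in\Sigma$, including points where subspaces intersect.
\item It gives a one-step bound with contraction factor $\delta$, valid after a burn-in period. This bound is asymptotically an equality in a simple example.
\end{itemize}

\section{Background and Related Work}

\paragraph{Diffusion priors in inverse problems.}
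The only earlier proof of the theorem that we know is the one in \cite{LT}, whose arXiv numbering we follow. It bounds the projection error away from the frontiers (Lemma 5) and derives a local convergence theorem from an invariant ball (Lemma 6 and Theorem 3). It proves a second one-step estimate relative to a point on a frontier (Lemmas 7 and 8), and relates near-ties between subspaces to the distance from a frontier (Lemma 9). A case distinction at each iteration, with a set of competing subspaces that depends on the noise level, then joins the two estimates. We replace all of this by one estimate, valid everywhere, and one extraction of a subsequence.

Several later works address neighboring questions. Zhang et al.\ \cite{Zhang} treat denoisers as inexact projections onto a subspace, a convex set or a manifold. Hurault \cite{Hurault} proves stationarity for plug-and-play methods whose noise level decreases to a positive limit. Lee, Xu and Chi \cite{LXC} obtain polynomial-time sparse recovery with a different algorithm, annealed Langevin dynamics.

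\paragraph{Projected gradient descent on low-dimensional models.}
With exact projections, linear convergence under a restricted isometry condition is classical for sparse vectors \cite{BD} and for unions of subspaces \cite{B}. The restricted Lipschitz constant $\beta$ and the condition $\delta\beta<1$ come from Traonmilin, Aujol and Guennec \cite[Theorem 2.1]{TAG}. They also note that, for the exact projection onto a finite union of subspaces, the local rate is $\delta$ \cite[Remark 2.1]{TAG}.

\paragraph{Ideas taken from earlier work.}
Three computations below have counterparts in \cite{LT}: applying the restricted isometry to each component of the mixture (proof of their Lemma 7), comparing two Gaussian densities (proof of their Lemma 4), and iterating a recursion from $\lfloor n/2\rfloor$ (proof of their Theorem 1). The formula for the denoiser is from \cite{Wang}. Bounding an upper limit by a fraction of itself is a standard way to handle perturbed contractions. What we add is the observation that the iterates are bounded for an elementary reason, and that this device then makes both the frontier analysis and the local theory unnecessary.

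\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal N(x;0,\Theta)$ for the density at $x$ of the centered Gaussian law $\mathcal N(0,\Theta)$. For a closed set $\Sigma$, the \emph{set} of points of $\Sigma$ nearest to $z$ is $P_\Sigma^\perp(z):=\argmin_{u\in\Sigma}\|u-z\|$.

\section{Problem Setup}

Let $E_1,\dots,E_K$ be linear subspaces of $\R^d$, with dimensions $r_k$ and orthogonal projectors $P_k$. The model set and the prior are
\[
\Sigma=\bigcup_{k=1}^K E_k,\qquad p=\sum_{k=1}^K\pi_k\,\mathcal N(0,P_k),\qquad \pi_k>0,\quad\sum_k\pi_k=1 .
\]
We exclude the trivial case $\Sigma=\{0\}$, where the algorithm below returns $\xh=0$ after one step.

Fix $\xh\in\Sigma$, $y=A\xh$, a step size $\mu>0$ and noise levels $\sigma_n>0$, and put $t_n:=\sigma_n^2$. Let $p_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I)$. From an arbitrary $x_0\in\R^d$, the algorithm of \cite{LT} computes
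\begin{equation}\label{eq:alg}
x_{n+1}=P^n(x_n)-\mu A^T\big(AP^n(x_n)-y\big),\qquad P^n(x):=x+\sigma_n^2\nabla\log p_{\sigma_n}(x).
\end{equation}

The denoiser $P^n$ is explicit. For $t=\sigma^2$ we have $p_\sigma(x)=\sum_k\pi_k\,\mathcal N(x;0,P_k+tI)$, with
\[
(P_k+tI)^{-1}=\frac1t\Big(I-\frac{P_k}{1+t}\Big),\qquad \det(P_k+tI)=t^d(1+1/t)^{r_k}.
\]
Let $\omega_k(x,t)$ be the $k$-th term of $p_\sigma(x)$ divided by $p_\sigma(x)$. These weights are positive and sum to one. Up to a factor that does not depend on $k$,
\begin{equation}\label{eq:weights}
\omega_k(x,t)\ \propto\ \pi_k\,(1+1/t)^{-r_k/2}\exp\Big(\frac{\|P_kx\|^2}{2t(1+t)}\Big).
\end{equation}
Since $\nabla\log p_\sigma(x)=-\sum_k\omega_k(x,t)(P_k+tI)^{-1}x$, we obtain
\begin{equation}\label{eq:denoiser}
P^n(x)=\frac1{1+t_n}\sum_{k=1}^K\omega_k(x,t_n)\,P_kx .
\end{equation}

\section{Theoretical Framework}

\subsection{Preliminaries}

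We use the same two constants as \cite{LT,TAG}.

\begin{defn}[Restricted isometry constant]\label{def:delta}
The constant $\delta=\delta_\Sigma(\mu A^TA)$ is the least number such that
\[
\|(I-\mu A^TA)(u-v)\|\le\delta\|u-v\|\qquad\text{for all }u,v\in\Sigma .
\]
\end{defn}

\begin{defn}[Restricted Lipschitz constant]\label{def:beta}
The constant $\beta=\beta_\Sigma(P_\Sigma^\perp)$ is the least number such that
\[
\|u-v\|\le\beta\|z-v\|\qquad\text{for all }z\in\R^d,\ v\in\Sigma\text{ and }u\in P_\Sigma^\perp(z).
\]
\end{defn}

Taking $z=u\in\Sigma\setminus\{v\}$ shows that $\beta\ge1$. In particular, $\delta\beta<1$ implies $\delta<1$.

\subsection{A general bound}\label{sec:general}

Write
\[
e_n:=\|x_n-\xh\|,\qquad w_{k,n}:=\omega_k(x_n,t_n),\qquad W_n:=\sum_{k:\ \xh\notin E_k}w_{k,n}\in[0,1].
\]
Thus $W_n$ is the total weight of the subspaces that miss $\xh$. The following bound uses nothing about the weights except that they are nonnegative and sum to one.

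\begin{lem}[One step]\label{lem:step}
For every $n\ge0$,
\begin{align}
e_{n+1}&\le\frac{\delta}{1+t_n}\Big(\sum_k w_{k,n}\|P_kx_n-\xh\|+t_n\|\xh\|\Big)\label{eq:A}\\
&\le\delta e_n+\delta\|\xh\|\,\frac{t_n+W_n}{1+t_n}.\label{eq:B}
\end{align}
\end{lem}

\subsection{Application to Low-Rank Gaussian Mixture Models}\label{sec:gmm}

We need only one property of the Gaussian weights.

\begin{lem}[Only nearest subspaces retain weight]\label{lem:weights}
Let $z\in\R^d$, and let $k$ be such that $P_kz\notin P_\Sigma^\perp(z)$. Then $\omega_k(x,t)=o(t^2)$ as $(x,t)\to(z,0^+)$.
\end{lem}

\begin{thm}[Global convergence]\label{thm:main}
Suppose that $\delta\beta<1$ and $\sigma_n\to0$. For every $\xh\in\Sigma$ and $x_0\in\R^d$, the iterates \eqref{eq:alg} converge to $\xh$, and there is an integer $N\ge1$ such that
\begin{equation}\label{eq:onestep}
\|x_{n+1}-\xh\|\le\delta\big(\|x_n-\xh\|+\sigma_n^2\|\xh\|\big)\qquad\text{for all }n\ge N.
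\end{equation}
Moreover, with $C:=\max\big\{\|x_0-\xh\|,\ \delta\|\xh\|/(1-\delta)\big\}$,
\begin{equation}\label{eq:rate}
\|x_n-\xh\|\le C\Big(\delta^{n/2}+\max_{\lfloor n/2\rfloor\le l\le n}\sigma_l^2\Big)\qquad\text{for all }n\ge2N.
\end{equation}
\end{thm}

Theorem 2 of \cite{LT} assumes in addition that the $r_k$ are equal and that $\xh$ lies in exactly one $E_k$. Its conclusion is that, for some $c,C>0$ and all large $n$,
\[
\|x_n-\xh\|\le C\Big((\delta\beta)^{n/2}+\max_{\lfloor n/2\rfloor\le l\le n}\big(e^{-c/\sigma_l^2}+\sigma_l^2\big)\Big).
\]
Since $\beta\ge1$, this follows from \eqref{eq:rate} for every $c>0$. Neither statement requires a monotone noise schedule.

\paragraph{Proof sketch.}
Inequality \eqref{eq:B} with $W_n\le1$ shows that $L=\limsup e_n$ is finite. We then pass to the limit in \eqref{eq:A} along a subsequence on which $e_{n+1}\to L$. By Lemma~\ref{lem:weights} only nearest points survive, so $L\le\delta\beta L$ and $L=0$. Once $x_n\to\xh$ is known, the same lemma gives $W_n\le t_n^2$ for large $n$, and \eqref{eq:B} becomes \eqref{eq:onestep}. Complete proofs are in Sections~\ref{sec:proof-general} and~\ref{sec:proof-gmm}.

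\begin{remark}[Sharpness]
Take $d=m=K=1$, $E_1=\R$, $A=1$, $\mu\in(0,1)$, $\xh=1$ and $x_0=0$. Then $\delta=1-\mu$, $\beta=1$ and $e_{n+1}=\delta(e_n+t_n)/(1+t_n)$. The ratio of the two sides of \eqref{eq:onestep} therefore tends to one.
\end{remark}

\begin{remark}[Sparse vectors]
Let the $E_k$ be the coordinate subspaces of dimension $s<d$. A vector lies in exactly one of them only if it has exactly $s$ nonzero entries. Theorem~\ref{thm:main} applies to all vectors with at most $s$ nonzero entries, so the prior may overestimate the size of the support.
\end{remark}

\section{Discussion}

Global recovery for LR-GMM priors does not require an estimate of the distance between the denoiser and the projection. The proof also separates the roles of the two constants. The condition $\delta<1$ keeps the iterates bounded and sets the final rate, while $\delta\beta<1$ is used once, to rule out a positive upper limit of the error. As in \cite{LT}, the burn-in time $N$ is not explicit, so the theorem gives no iteration count of the kind obtained in \cite{LXC}. Finding good bounds on $N$ in the whole range $\delta\beta<1$ is a natural next question.

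\newpage

\section{Proofs for Section \ref{sec:general}}\label{sec:proof-general}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By \eqref{eq:alg}, \eqref{eq:denoiser} and $y=A\xh$,
\[
x_{n+1}-\xh=\sum_k w_{k,n}\,(I-\mu A^TA)\Big(\frac{P_kx_n}{1+t_n}-\xh\Big).
\]
Both $P_kx_n/(1+t_n)$ and $\xh$ lie in $\Sigma$, so Definition~\ref{def:delta} applies to each term. Their difference equals $(P_kx_n-\xh-t_n\xh)/(1+t_n)$, and \eqref{eq:A} follows from the triangle inequality.

Next, write $P_kx_n-\xh=P_k(x_n-\xh)-(I-P_k)\xh$. The first term has norm at most $e_n$. The second has norm at most $\|\xh\|$, and it vanishes if $\xh\in E_k$. The sum over $k$ in \eqref{eq:A} is therefore at most $e_n+W_n\|\xh\|$, which gives \eqref{eq:B}.
\end{proof}

\section{Proofs for Section \ref{sec:gmm}}\label{sec:proof-gmm}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Some $E_j$ is strictly closer to $z$ than $E_k$ is. By Pythagoras' theorem, $g:=\|P_jz\|^2-\|P_kz\|^2>0$. For $(x,t)$ close to $(z,0)$ we then have $(\|P_jx\|^2-\|P_kx\|^2)/(1+t)\ge g/2$, and \eqref{eq:weights} gives
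\[
\omega_k(x,t)\le\frac{\omega_k(x,t)}{\omega_j(x,t)}\le\frac{\pi_k}{\pi_j}\,(1+1/t)^{d/2}\,e^{-g/(4t)}=o(t^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Boundedness.}
Since $W_n\le1$, inequality \eqref{eq:B} gives
\[
e_{n+1}\le\delta e_n+\delta\|\xh\|\le\delta e_n+(1-\delta)C .
\]
By induction, $e_n\le C$ for all $n$. Hence $L:=\limsup_n e_n$ is finite.

\medskip
\textbf{Step 2: Convergence.}
Choose a subsequence of indices $n$ along which $e_{n+1}\to L$. The iterates and the weights are bounded, so we may refine it until also $x_n\to z$ and $w_{k,n}\to w_k$ for every $k$. Then $\|z-\xh\|\le L$, $w_k\ge0$ and $\sum_kw_k=1$. By Lemma~\ref{lem:weights}, $w_k=0$ unless $P_kz\in P_\Sigma^\perp(z)$. Passing to the limit in \eqref{eq:A} and applying Definition~\ref{def:beta} to each term with $w_k>0$, we get
\[
L\le\delta\sum_kw_k\|P_kz-\xh\|\le\delta\beta\|z-\xh\|\le\delta\beta L .
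\]
Since $\delta\beta<1$, this forces $L=0$. Thus the whole sequence $(x_n)$ converges to $\xh$.

\medskip
\textbf{Step 3: Rate.}
Because $P_\Sigma^\perp(\xh)=\{\xh\}$, Lemma~\ref{lem:weights} applies at $z=\xh$ to every $k$ with $\xh\notin E_k$. Hence $W_n\le t_n^2$ for all $n$ from some $N\ge1$ on. For these $n$ the fraction in \eqref{eq:B} is at most $t_n$, which proves \eqref{eq:onestep}. Finally, let $n\ge2N$ and iterate \eqref{eq:onestep} from $h:=\lfloor n/2\rfloor\ge N$:
\[
e_n\le\delta^{\,n-h}e_h+\|\xh\|\sum_{l=h}^{n-1}\delta^{\,n-l}t_l
\le C\delta^{n/2}+\frac{\delta\|\xh\|}{1-\delta}\max_{h\le l\le n}t_l .
\]
By the definition of $C$, this gives \eqref{eq:rate}.
\end{proof}

\end{document}
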